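# Truncated Optimism for Linear Markov Decision Processes: Logarithmic Exploration Suffices for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how early a learning algorithm can stop exploring. We consider episodic linear Markov decision processes with finitely many actions and an arbitrary state space, which include stochastic linear bandits. No gap, margin or diversity condition is imposed. Instead, the mean reward of each action at each step is shifted, once, by an independent offset whose density is at most $1/\rho$. We study an optimistic algorithm that is truncated after $S$ episodes and then acts greedily. For every linear MDP and almost every offset, a truncation time $S=O(\log T)$ gives $O(\log T)$ regret over $T$ episodes. Neither order can be improved in general. We also prove finite-time bounds that hold for a $1-\delta$ fraction of the offsets and are polynomial in the dimension, the horizon and the number of actions. Up to such factors and powers of $\log T$, the shortest safe truncation time is $(\kappa\rho\delta)^{-2}$, where $\kappa$ measures explorability, and the untruncated algorithm has regret $1/(\rho\delta)$. The main tool is a relative margin condition, which we show holds for most offsets under all policies at once.

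**Keywords.** Linear Markov decision processes; stochastic linear bandits; upper confidence bounds; greedy algorithms; smoothed analysis.

## 1. Introduction

In sequential decision making, exploration means taking an action that the data suggest is inferior. In applications such as the choice of medical treatments, one would like to confine it to a short initial phase. Afterwards, the system should keep updating its estimates but always take the action that looks best. The risk is that such a system stops collecting the data that would reveal its mistakes.

We study this question for *linear Markov decision processes* (MDPs) [9]. There are $T$ episodes, each of $H$ steps. At each step the learner observes a state and selects one of $K$ actions. The mean reward and the law of the next state are linear in a known $d$-dimensional feature vector. For $H=1$, this is the stochastic linear bandit with i.i.d. contexts.

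For bandits, Goldenshluger and Zeevi [5] obtain $O(\log T)$ regret under two conditions. The *margin* condition says that near ties between arms are rare. The *positive-definiteness* condition says that the contexts on which an arm is clearly optimal suffice to identify its parameter. Song and Zhou [17] show that LinUCB can suffer regret of order $\log^2T$ even under these conditions. They propose to run it for $S\asymp\log T$ rounds and to act greedily afterwards. For two arms, under the two conditions and a continuity condition, this restores $O(\log T)$ regret, and a late truncation costs little.

For $H>1$, the analogue of LinUCB is LSVI-UCB [9], whose regret is of order $\sqrt T$ up to logarithms. Logarithmic and constant bounds are known when every suboptimal action, in every state, is worse than the best one by a fixed gap [7, 14, 23]. No such gap exists if the state space is connected, the action values are continuous, and the best action changes somewhere. Duan and Wainwright [4] obtain logarithmic regret on continuous spaces by exploring and then acting greedily, but they assume stability and coverage conditions.

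Some restriction is unavoidable, since two arms whose means differ by $T^{-1/2}$ force regret of order $\sqrt T$. We show that it is enough to exclude a small set of values of $HK$ numbers, the action-specific intercepts of the rewards. The transitions, the features and the remaining part of the rewards may be chosen by an adversary.

### 1.1 Our contributions

First, we introduce a *relative margin condition*. It says that the states where an action is nearly tied carry a small share of the information about that action, compared with the states where it is clearly optimal. This is required in every direction of the feature space and under every policy. We prove that every linear MDP satisfies the condition for most intercepts, with a polynomial constant (Theorem 3.1).

Second, we show that this one condition replaces the gap, margin, positive-definiteness and continuity conditions. It gives polylogarithmic regret both for optimism and for the greedy rule that follows a polylogarithmic exploration phase (Theorem 3.2 and Corollary 3.3). For almost every intercept, truncation at time $C\log T$ gives $O(\log T)$ regret. Truncating at a higher power of $\log T$ costs a factor $(\log\log T)^2$ (Theorem 3.4). To our knowledge, these are the first logarithmic bounds for general linear MDPs that need no gap, margin or stability assumption.

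Third, we prove a lower bound on the truncation time that applies to every exploration strategy (Theorem 3.5). It matches the order $\log T$ for a fixed instance, and the factor $(\kappa\rho\delta)^{-2}$ in the finite-time bound.

Finally, we comment on the difficulty when $H>1$. At a fixed state, a random intercept makes a near tie unlikely. However, the states are selected by a policy that depends on the intercepts, and the directions of the estimation errors depend on them too. We control all policies and directions with a single monotone potential, the characteristic function of a cone of measures.

### 1.2 More on greedy rules and random perturbations

The greedy rule succeeds in linear bandits under covariate diversity [2]. It also succeeds, after a warm start, when the contexts receive fresh Gaussian noise in every round [10, 15]. Such noise makes every direction observable. Our offsets leave the states unchanged, and the optimal policy may never observe some directions. Slivkins, Xu and Zuo [16] characterize failure of the greedy rule through false models that it cannot refute, and our lower bound uses such a model. Hu, Kallus and Uehara [8] obtain fast rates in offline reinforcement learning by assuming margin and coverage conditions.

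Perturbing an adversarial instance is the method of smoothed analysis [18]. The idea that random weights break near ties underlies the isolation lemma [13, 3]. For ordinary multi-armed bandits, Lai [11] showed that a smooth prior leads to Bayes regret of order $\log^2T$.

### 1.3 Outline and notations

Section 2 gives the model and the algorithm, and Section 3 states the results. Sections 4, 5 and 6 prove the margin theorem, the upper bounds and the lower bound. Section 7 concludes. Two routine lemmas are proved in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $v'$ for a transpose, $\|v\|_\Lambda=(v'\Lambda v)^{1/2}$, and $I(\cdot)$ for an indicator. We write $y\wedge z=\min\{y,z\}$, and $[y]_m$ for the point of $[-m,m]$ nearest to $y$. For a measure $\nu$, let $\nu[g]=\int g\,d\nu$ and $\nu[g;A]=\int_Ag\,d\nu$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

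## 2. Problem formulation and the Tr-LSVI-UCB algorithm

The state at step $h\in[H]$ lies in a measurable space $\mathcal X_h$, and the actions are $[K]$ with $K\ge2$. Each episode starts from an independent state $x_1\sim P_0$. Action $a$ in state $x$ at step $h$ yields the reward $r_h(x,a)$ plus conditionally centered, $1$-subgaussian noise. The next state is drawn from $P_h(\cdot\mid x,a)$. We write $P_hV(x,a)=\int V\,dP_h(\cdot\mid x,a)$.

**(C.I)** There are known features $\phi_h(x,a)\in\mathbb R^d$, unknown vectors $\theta_h$, and unknown $\mathbb R^d$-valued measures $\mu_h$ such that
$$r_h(x,a)=\phi_h(x,a)'\theta_h,\qquad P_h(\cdot\mid x,a)=\phi_h(x,a)'\mu_h(\cdot).$$
Moreover, $\|\phi_h\|\le1$, $|r_h|\le1$, $\|\theta_h\|\le2\sqrt d$, and $\|\int V\,d\mu_h\|\le2\sqrt d$ whenever $|V|\le1$.

**(C.II)** We have $r_h(x,a)=r_h^0(x,a)+b_{h,a}$. The offsets $b_{h,a}$ are independent, each with a density bounded by $1/\rho$. The functions $r_h^0$, the features and the laws $P_0,P_h$ are nonrandom.

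Condition (C.I) is assumed throughout. The offsets $b=(b_{h,a})$ are drawn once, before the first episode, and are not revealed. Any linear MDP as in [9], with rewards in $[0,1]$, can be perturbed in this way. Take offsets uniform on $[-\rho,0]$ with $\rho\le1$, append the $K$ action indicators to the features, and divide the features by $\sqrt2$. In the bandit model of [17] with an intercept, (C.II) concerns only the $K$ arm intercepts.

Let $Q_h^*$ and $V_h^*$ be the optimal value functions. Define the gap and the advantage of an action by
$$\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a),\qquad G_h(x,a)=Q_h^*(x,a)-\max_{\tilde a\ne a}Q_h^*(x,\tilde a).$$
If $\pi^t$ is the policy used in episode $t$, the regret is
$$R_T=\sum_{t=1}^T\mathbb E\big[V_1^*(x_1)-V_1^{\pi^t}(x_1)\big]=\sum_{t=1}^T\mathbb E[\hat r_t],\qquad \hat r_t=\sum_{h=1}^H\mathbb E_{\pi^t}[\Delta_h(x_h,a_h)].$$
These expectations are conditional on $b$. We assume that $T\ge\max\{3,dHK\}$ is known, and put
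$$\iota=\log T,\qquad L_n=\log(e+n/\iota).$$

### 2.1 The proposed Tr-LSVI-UCB algorithm

The algorithm takes a truncation time $S\in[T]$ and an optimism level $B\ge1$. Set $B_t=B$ for $t\le S$ and $B_t=1$ for $t>S$. Let $\beta=C_0dH\sqrt\iota$, where $C_0$ is the absolute constant of Lemma 2.1. Denote by $x_h^i$, $\phi_h^i$ and $Y_h^i$ the state, the selected feature and the reward at step $h$ of episode $i$. Episode $t$ has two parts.

1. (Update estimates) Set $V_{H+1}^t=0$. For $h=H,\dots,1$, compute
$$\Lambda_h^t=\iota\,\mathbb I_d+\sum_{i<t}\phi_h^i(\phi_h^i)',\qquad \hat w_h^t=(\Lambda_h^t)^{-1}\sum_{i<t}\phi_h^i\{Y_h^i+V_{h+1}^t(x_{h+1}^i)\},$$
$$W_h^t=\beta\|\phi_h\|_{(\Lambda_h^t)^{-1}},\qquad Q_h^t=\phi_h'\hat w_h^t+2BW_h^t\,I(t\le S),\qquad V_h^t=\big[\max_aQ_h^t(\cdot,a)\big]_{B_tH}.$$

2. (Action selection) Follow $\pi_h^t(x)=\arg\max_aQ_h^t(x,a)$, with ties going to the smallest index.

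With $B=1$ and $S=T$, this is LSVI-UCB with ridge parameter $\log T$. With $H=1$, it is a version of Tr-LinUCB [17]. A large $B$ brings the first phase close to reward-free exploration [21]. After episode $S$, the algorithm is greedy least-squares value iteration.

Let $w_h^t=\theta_h+\int V_{h+1}^t\,d\mu_h$, and define the Bellman error $e_h^t=Q_h^t-r_h-P_hV_{h+1}^t$. Let $\mathcal E_t$ be the event that $\|\hat w_h^i-w_h^i\|_{\Lambda_h^i}\le B_i\beta$ for all $i\le t$ and all $h$. This event is determined before episode $t$ starts. The next lemma is essentially from [9].

**Lemma 2.1.** *If $C_0$ is large enough, then $\mathbb P(\mathcal E_T)\ge1-1/T$.*

*Proof.* See Appendix A. ∎

On $\mathcal E_t$, the Cauchy–Schwarz inequality gives
$$BW_h^t\le e_h^t\le3BW_h^t\quad\text{if }t\le S,\qquad |e_h^t|\le W_h^t\quad\text{if }t>S.\tag{1}$$
We always have $W_h^t\le C_0dH$. The elliptical potential lemma [1, Lemma 11] gives, for every $n$ and $h$,
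$$\sum_{t\le n}W_h^t(x_h^t,a_h^t)^2\le2\beta^2dL_n.\tag{2}$$

## 3. Regret analysis for Tr-LSVI-UCB

### 3.1 The relative margin condition

Let $\mathcal N_h$ be the set of laws of $x_h$ under all policies. Let $\mathcal G_{h,a}$ be the set of nonnegative functions on $\mathcal X_h$ that are polynomials of degree at most two in $\phi_h(\cdot,a)$. For $M\ge1$ and $\eta\ge0$, consider the following condition.

**RM$(M,\eta)$.** For all $h$ and $a$, all $\nu\in\mathcal N_h$, all $g\in\mathcal G_{h,a}$ and all $0<u\le1/M$,
$$\nu\big[g;\,|G_h(\cdot,a)|\le u\big]\le Mu\,\Big(\nu\big[g;\,G_h(\cdot,a)>1/M\big]+\eta\,\nu[g]\Big).$$

The choice $g=1$ gives the usual margin condition. The choice $g=(v'\phi_h)^2$ says that an error $v$ that matters near a decision boundary is also visible where the action is clearly optimal. No eigenvalue is required to be positive, and some actions may never be optimal.

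**Theorem 3.1.** *Assume (C.II).*

*(i) For every $M\ge1$ and $\eta>0$, condition RM$(M,\eta)$ fails with probability at most*
$$\frac{120\,HKd^3\log(1+1/\eta)}{\rho M}.$$

*(ii) Almost surely, RM$(M,0)$ holds for some finite $M$.*

*Proof.* See Section 4. ∎

### 3.2 Finite-time regret bounds

Exploration can end only after the relevant features have been seen. Define the *explorability* $\kappa$ as the largest number in $[0,1]$ such that
$$\sup_\pi\mathbb E_\pi|v'\phi_h(x_h,a_h)|\ge\kappa\sup_{x,a}|v'\phi_h(x,a)|\qquad\text{for all }h\in[H],\ v\in\mathbb R^d.\tag{3}$$
A similar constant appears in [22]. It does not involve the rewards or the optimal policy. If some policy satisfies $\mathbb E_\pi[\phi_h\phi_h']\succeq\lambda\mathbb I_d$ for all $h$, then $\kappa\ge\lambda$. After unreachable states are removed, $\kappa$ is always positive (Lemma B.1).

For a large absolute constant $C_1$, put
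$$B_0=\frac{24H^3M}{\kappa},\qquad S_0=C_1d^3H^2B_0^2\log(dHB_0)\log T.$$

**Theorem 3.2.** *Assume RM$(M,T^{-2})$.*

*(i) For all $B\ge1$ and $S\in[T]$, the regret of the first $S$ episodes is at most $CMB^2d^3H^5L_S^2\log T$.*

*(ii) If $B\ge B_0$ and $S\ge S_0$, the regret of the remaining episodes is at most $CMd^3H^5\log^3T$.*

*Proof.* See Sections 5.1–5.3. ∎

The constant $M$ takes the place of the inverse gap in the bound of [7]. Substituting $M=360HKd^3\log(T)/(\rho\delta)$ and applying Theorem 3.1(i) gives the next result.

**Corollary 3.3.** *Assume (C.II), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the offsets, the following statements hold.*

*(i) LSVI-UCB, that is, $B=1$ and $S=T$, satisfies*
$$R_T\le\frac{CKd^6H^6\log^4T}{\rho\delta}.$$

*(ii) If $B\ge B_0$ and $S\ge S_0$, then Tr-LSVI-UCB satisfies*
$$R_T\le2HS+\frac{CKd^6H^6\log^4T}{\rho\delta},$$
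*where*
$$S_0\le\frac{CK^2d^9H^{10}\log^3(T)\log(dHB_0)}{(\kappa\rho\delta)^2}.$$

Part (i) does not involve $\kappa$, and its algorithm uses neither $\rho$ nor $\delta$. Since $R_T\le2HT$, integrating over $\delta$ shows that its regret averaged over the offsets is at most $CKd^6H^6\log^5(T)/\rho$.

### 3.3 Optimal dependence on the number of episodes

For a fixed instance, the extra powers of $\log T$ disappear.

**Theorem 3.4.** *Assume (C.II). For almost every $b$, there is a constant $C_*$, depending on the instance but not on $T$, with the following property. If $B\ge C_*$ and $C_*\log T\le S\le T$, then*
$$R_T\le C_*\min\Big\{S,\ B^2\log(T)\log^2\Big(e+\frac{S}{\log T}\Big)\Big\}.$$
*In particular, $S=\lceil C_*\log T\rceil$ gives $R_T=O(\log T)$.*

*Proof.* See Section 5.4. ∎

The order $\log T$ is necessary for consistent rules already with two Gaussian arms [12]. The second term in the minimum extends the insensitivity to overshooting found in [17]. For fixed $B\ge C_*$ and $S=\lceil\log^pT\rceil$ with $p>1$, the regret is $O(\log T\,(\log\log T)^2)$. The choice $B=\log\log T$ and $S=\lceil\log^2T\rceil$ needs no knowledge of $C_*$ and gives $O(\log T\,(\log\log T)^4)$.

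### 3.4 Exploration cannot stop sooner

**Theorem 3.5.** *There is an absolute constant $c>0$ such that the following holds. Let $\rho\le c$, $\delta\le1/8$ and $\kappa_0\le1/4$ be positive. There is a model with $H=1$, $K=2$, $d=3$ and $\kappa\ge\kappa_0$ that satisfies (C.I) and (C.II), and a set of offsets of probability at least $\delta$, with the following property.*

*Suppose that $T\ge1/c$, that $\kappa_0\rho\delta\ge T^{-c}$, and that*
$$S\le\frac{c\log T}{(\kappa_0\rho\delta)^2}.$$
*Consider any rule that acts arbitrarily in the first $S$ episodes and uses the greedy rule of Section 2.1 afterwards. Then $R_T\ge T^{2/3}$ for every $b$ in the set.*

*Proof.* See Section 6. ∎

Thus the order $\log T$ of the truncation time in Theorem 3.4 is necessary. So is the factor $(\kappa\rho\delta)^{-2}$ in Corollary 3.3.

## 4. The relative margin condition: proof of Theorem 3.1

As a threshold decreases, the mass that a measure puts above it grows. We show that a single monotone function bounds the logarithmic growth for all nonnegative measures in a finite-dimensional space. A monotone function of bounded range has a moderate slope at most points, and this gives the theorem.

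The function $Z$ below is the classical characteristic function of a cone [20, 6].

**Lemma 4.1.** *Let $\mathcal C$ be a closed convex cone with nonempty interior in a finite-dimensional space $E$. Let $\psi$ and $\tilde\psi$ be linear functionals with $0<\psi\le\tilde\psi$ on $\mathcal C\setminus\{0\}$. Put $Z(\psi)=\int_{\mathcal C}e^{-\psi(f)}\,df$. Then*
$$\frac{\tilde\psi(f)}{\psi(f)}\le\frac{Z(\psi)}{Z(\tilde\psi)}\qquad\text{for all }f\in\mathcal C\setminus\{0\}.$$

*Proof.* By compactness, $\psi$ is at least a positive multiple of the norm on $\mathcal C$. Hence both integrals are finite and positive.

Fix $f$, write $E=E_0\oplus\mathbb Rf$, and normalize Lebesgue measure as the product measure. For $y\in E_0$, the set $\{s:y+sf\in\mathcal C\}$ is closed, and it is stable under increasing $s$. It is bounded below because $\psi(f)>0$. So it is either empty or a half-line $[s(y),\infty)$. In the second case, put $p(y)=y+s(y)f\in\mathcal C$. Integrating along these half-lines gives
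$$\psi(f)Z(\psi)=\int e^{-\psi(p(y))}\,dy\ge\int e^{-\tilde\psi(p(y))}\,dy=\tilde\psi(f)Z(\tilde\psi).\qquad∎$$

**Lemma 4.2.** *Let $E$ be a space of finite signed measures on $\mathcal X$ of dimension at most $N$, and let $G:\mathcal X\to\mathbb R$ be measurable. Call $y\in\mathbb R$ an $(M,\eta)$-regular point if*
$$f(|G-y|\le u)\le Mu\,\{f(G>y+1/M)+\eta f(\mathcal X)\}$$
*for all nonnegative $f\in E$ and all $0<u\le1/M$.*

*(i) For $\eta>0$, the points that are not $(M,\eta)$-regular have Lebesgue measure at most $40N\log(1+1/\eta)/M$.*

*(ii) Almost every point is $(M,0)$-regular for some finite $M$.*

*Proof.* (i) Let $\mathcal C$ be the cone of nonnegative members of $E$. We may assume $\mathcal C\ne\{0\}$, and we replace $E$ by the span of $\mathcal C$. Then $\mathcal C$ is closed and convex and has nonempty interior. Define
$$\psi_y(f)=f(G>y)+\eta f(\mathcal X),\qquad \Phi(y)=\log Z(\psi_y).$$
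The function $\Phi$ is nondecreasing. On $\mathcal C$, we have $\eta f(\mathcal X)\le\psi_y(f)\le(1+\eta)f(\mathcal X)$. Since $Z(s\psi)=s^{-\dim E}Z(\psi)$, the total increase of $\Phi$ is at most $A:=N\log(1+1/\eta)$.

Call $y$ bad if $\Phi(y+u)-\Phi(y-u)>Mu/4$ for some $u>0$. Every such $u$ is less than $4A/M$. By the Vitali covering lemma, there are disjoint intervals $[y_i-u_i,y_i+u_i]$ of this kind whose fivefold enlargements cover the bad points. Disjointness gives $\sum_iu_i\le4A/M$. Hence the bad points have measure at most $40A/M$.

Suppose that $y$ is not bad. By Lemma 4.1,
$$\psi_{y-u}(f)\le e^{Mu/4}\psi_{y+u}(f)\qquad\text{for all }u>0,\ f\in\mathcal C.$$
In particular, $\psi_{y+2u}(f)\le\psi_{y-1/M}(f)\le e^{1/4}\psi_{y+1/M}(f)$. Therefore, for $u\le1/M$,
$$f(|G-y|\le u)\le\psi_{y-2u}(f)-\psi_{y+2u}(f)\le(e^{Mu/2}-1)\,e^{1/4}\,\psi_{y+1/M}(f).$$
Since $(e^{s/2}-1)e^{1/4}\le s$ on $[0,1]$, the point $y$ is regular.

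(ii) Note that regularity is preserved when $M$ increases. The subspaces $E_y=\{f\in E:|f|(G>y)=0\}$ increase with $y$. They are therefore locally constant outside a finite set of points.

Take $y_1<y_2$ with $E_{y_1}=E_{y_2}$. The seminorms $|f|(G>y_1)$ and $|f|(G>y_2)$ have the same kernel. Hence, for some finite $A_1$,
$$|f|(G>y_1)\le A_1|f|(G>y_2)\qquad\text{for all }f\in E.$$
Apply part (i), with $\eta=1$, to the restrictions of the measures to $\{G>y_1\}$. For almost every $y\in(y_1,y_2)$, we obtain an $M$ with $y\pm1/M\in(y_1,y_2)$ such that, for all $f\ge0$ and $u\le1/M$,
$$f(|G-y|\le u)\le Mu\{f(G>y+1/M)+f(G>y_1)\}\le(1+A_1)Mu\,f(G>y+1/M).$$
Thus $y$ is $((1+A_1)M,0)$-regular. Countably many such intervals cover all but finitely many points. ∎

*Proof of Theorem 3.1.* Fix $h$ and $a$. For $h\ge2$, the law of $x_h$ under a policy $\pi$ is $\mathbb E_\pi[\phi_{h-1}]'\mu_{h-1}$. For $h=1$, it is $P_0$. Thus $\mathcal N_h$ spans a space of dimension at most $d$. The polynomials of degree at most two in $\phi_h(\cdot,a)$ form a space of dimension at most $3d^2$. Hence the measures $g\,d\nu$, for $g\in\mathcal G_{h,a}$ and $\nu\in\mathcal N_h$, lie in a space $E$ of dimension at most $3d^3$. This space does not depend on $b$.

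Condition on all offsets except $b_{h,a}$. The function $V_{h+1}^*$ depends only on the offsets at later steps. Hence $G_h(\cdot,a)=G+b_{h,a}$ for a fixed function $G$. If $-b_{h,a}$ is $(M,\eta)$-regular for $E$ and $G$, then the inequalities of RM$(M,\eta)$ hold for the pair $(h,a)$. These events are measurable, since it suffices to check countably many $f$ and $u$.

The conditional density of $b_{h,a}$ is at most $1/\rho$. Both claims now follow from Lemma 4.2 and a union bound over the $HK$ pairs. ∎

## 5. Upper bounds for Tr-LSVI-UCB: proofs of Theorems 3.2 and 3.4

In both phases, we bound the regret of an episode by the squared Bellman errors along the policy that is actually played. Inequality (2) controls the sum of these errors.

Write $D_h^t=Q_h^t-Q_h^*$, so that
$$D_h^t=e_h^t+P_h(V_{h+1}^t-V_{h+1}^*).\tag{4}$$
For a function $f$ of $(x_h,a_h)$, put $\|f\|_t=(\mathbb E_{\pi^t}f^2)^{1/2}$. We denote an optimal action by $a^*=a^*(x)$.

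**Lemma 5.1.** *Assume RM$(M,\eta)$. Fix $h$ and $\nu\in\mathcal N_h$. Let $D$ be a function and let $g_a\in\mathcal G_{h,a}$ satisfy $D(\cdot,a)^2\le g_a$ for each $a$. Let $\pi(x)$ maximize $Q_h^*(x,\cdot)+D(x,\cdot)$, and put $\Delta(x)=\Delta_h(x,\pi(x))$. Define*
$$\Xi=\sum_a\big(\nu[g_a;\,G_h(\cdot,a)>1/M]+\eta\,\nu[g_a]\big).$$
*Then, for every integer $J\ge1$,*
$$\nu[\Delta;\,\Delta\le1/M]\le4MJ\,\Xi+2^{-J}.$$

*Proof.* If $\pi(x)\ne a^*$, the definitions give
$$|G_h(x,\pi(x))|\le\Delta(x),\qquad |G_h(x,a^*)|\le\Delta(x),\qquad \Delta(x)\le D(x,\pi(x))-D(x,a^*).\tag{5}$$
Hence $\Delta^2\le2g_{\pi(x)}+2g_{a^*}$. On the set $\{u/2<\Delta\le u\}$, it follows that
$$\Delta\le\frac{2\Delta^2}{u}\le\frac4u\sum_ag_a\,I(|G_h(\cdot,a)|\le u).$$
If $u\le1/M$, the integral of the right side is at most $4M\Xi$. Sum over $u=2^{-j}/M$ for $0\le j<J$. The remaining values of $\Delta$ are at most $2^{-J}$. ∎

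### 5.1 The optimistic phase: proof of Theorem 3.2(i)

Fix $t\le S$, work on $\mathcal E_t$, and drop the superscript $t$. Since $|V_h^*|\le H$, backward induction using (1) and (4) gives
$$D_h\ge BW_h\ge0,\qquad 0\le V_h(x)-V_h^*(x)\le D_h(x,\pi_h(x)).\tag{6}$$
Thus (1), (4) and Jensen's inequality give $\|D_h\|_t\le3B\|W_h\|_t+\|D_{h+1}\|_t$, where $D_{H+1}=0$. Therefore
$$\|D_h\|_t^2\le9B^2H\sum_k\|W_k\|_t^2.\tag{7}$$

Write $D_h=l+2BW_h$. The function $l$ is linear in $\phi_h$, because $Q_h^*$ is. By (6), both $2BW_h$ and $|l|$ are at most $2D_h$. Hence the function
$$g_a=2l(\cdot,a)^2+8B^2W_h(\cdot,a)^2$$
belongs to $\mathcal G_{h,a}$ and satisfies $D_h(\cdot,a)^2\le g_a\le16D_h(\cdot,a)^2$. Also, $D_h\le3BW_h+2BH\le CBdH$.

By (5) and (6), both $\Delta(x)$ and $D_h(x,a^*)$ lie in $[0,D_h(x,\pi_h(x))]$. Only an optimal action can have $G_h>1/M$. Let $\nu$ be the law of $x_h$ under $\pi^t$, and recall that $\eta=T^{-2}$ and $K\le T$. We obtain
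$$\Xi\le16\|D_h\|_t^2+CB^2d^2H^2/T,\qquad \nu[\Delta;\,\Delta>1/M]\le M\|D_h\|_t^2.$$
Apply Lemma 5.1 with $J=\lceil\log_2(e+S/\iota)\rceil$, sum over $h$, and use (7). This yields
$$\hat r_t\le CML_SB^2\Big(H^2\sum_k\|W_k^t\|_t^2+\frac{d^2H^3}{T}\Big)+\frac{H\iota}{S}.$$
Now take expectations, sum over $t\le S$, and apply (2) with $\beta^2=C_0^2d^2H^2\iota$. The total is at most $CMB^2d^3H^5\iota L_S^2$. The complements of the events $\mathcal E_t$ contribute at most $2H$. ∎

### 5.2 Accuracy at the truncation time

Let $\mathcal A$ be the event that $W_h^{S+1}(x,a)\le1/(4H^2M)$ for all $h$, $x$ and $a$.

**Lemma 5.2.** *If $B\ge B_0$ and $S\ge S_0$, then $\mathbb P(\mathcal A\cap\mathcal E_T)\ge1-2/T$.*

*Proof.* Fix $t\le S$ and $h$, and work on $\mathcal E_t$. We bound $P_0[V_1^t]$ from below and from above.

By (6), $Q_h^t\ge-H+BW_h^t$. Hence, for every action $a$,
$$V_h^t(x)\ge-H+B\,(W_h^t(x,a)\wedge H).$$
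For $k<h$, we have $e_k^t\ge0$ and $V_{k+1}^t\le BH$. So $V_k^t(x)\ge-1+P_kV_{k+1}^t(x,a)$ for every $a$. Thus, for every policy $\pi$,
$$P_0[V_1^t]\ge-2H+B\,\mathbb E_\pi[W_h^t\wedge H].$$

In the other direction, $V_k^t-V_k^*\le2BH$. Together with (1), (4) and (6), this gives
$$V_k^t-V_k^*\le3B(W_k^t\wedge H)+P_k(V_{k+1}^t-V_{k+1}^*),$$
where the right side is evaluated at the action $\pi_k^t(x)$. Hence $P_0[V_1^t]\le H+3B\sum_k\mathbb E_{\pi^t}[W_k^t\wedge H]$. Combining the two bounds,
$$\sup_\pi\mathbb E_\pi[W_h^t\wedge H]\le\frac{3H}B+3\sum_k\mathbb E_{\pi^t}[W_k^t\wedge H].\tag{8}$$

Put $\omega_t=\sup_{x,a}W_h^t(x,a)$. The function $W_h^t$ is the maximum of $|v'\phi_h|$ over $\|v\|_{\Lambda_h^t}\le\beta$. So (3) gives $\sup_\pi\mathbb E_\pi W_h^t\ge\kappa\omega_t$. Also $\omega_t(W_h^t\wedge H)\ge W_h^t(\omega_t\wedge H)$. The left side of (8) is therefore at least $\kappa(\omega_t\wedge H)$.

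The sequence $\omega_t$ is nonincreasing, and we average (8) over $t\le S$. The variables $\sum_kW_k^t\wedge H$ lie in $[0,H^2]$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$, the sum of their conditional means exceeds their realized sum by at most $CH^2\sqrt{S\iota}$. By (2), the realized sum is at most $H\beta\sqrt{2SdL_S}$. Thus, for every $h$,
$$\kappa(\omega_{S+1}\wedge H)\le\frac{3H}B+Cd^{3/2}H^2\sqrt{\frac{\iota L_S}S}\le\frac{6H}{B_0}=\frac\kappa{4H^2M}.$$
The second inequality holds for $S\ge S_0$ if $C_1$ is large enough. ∎

### 5.3 The greedy phase: proof of Theorem 3.2(ii)

We keep $\eta$ general, since the case $\eta=0$ is needed later. Fix $t>S$, work on $\mathcal A\cap\mathcal E_t$, and drop the superscript $t$. Each $D_h$ is now linear in $\phi_h$. Clipping cannot increase the distance to $V_h^*$, so
$$|V_h(x)-V_h^*(x)|\le\max\{|D_h(x,\pi_h(x))|,\ |D_h(x,a^*)|\}.\tag{9}$$
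By (1), (4) and (9), we have $|D_h|\le1/(4HM)$ everywhere. Then (5) gives
$$\Delta_h(x,\pi_h(x))\le u_0:=\frac1{2HM}\qquad\text{for all }h,x.\tag{10}$$
In particular, $\pi_h(x)=a$ whenever $G_h(x,a)>1/M$.

Take $g_a=D_h(\cdot,a)^2\le1$, and let $\nu$ be the law of $x_h$ under $\pi^t$. The last observation gives
$$\Xi\le\|D_h\|_t^2+\eta K.\tag{11}$$

The error at the optimal action enters (9) even when that action is not played. In that case, (5) and (10) give $|G_h(x,a^*)|\le u_0$. The relative margin condition therefore yields
$$\nu[(V_h-V_h^*)^2]\le\|D_h\|_t^2+Mu_0\,\Xi\le\Big(1+\frac1{2H}\Big)\|D_h\|_t^2+\eta K.$$
Inserting this in (4),
$$\|D_h\|_t\le\|e_h\|_t+\Big(1+\frac1{2H}\Big)^{1/2}\|D_{h+1}\|_t+\sqrt{\eta K}.$$
The product of at most $H$ such factors is less than $2$. Hence
$$\|D_h\|_t^2\le8H\sum_k\|e_k\|_t^2+8H^2\eta K.\tag{12}$$

Now set $\eta=T^{-2}$, and apply Lemma 5.1 with $J=\lceil\log_2T\rceil$. By (1) and (10)–(12),
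$$\hat r_t\le CM\iota\Big(H^2\sum_k\|W_k^t\|_t^2+\frac{H^3}T\Big).$$
Take expectations and sum over $t$, using (2) and $L_T\le2\iota$. The total is at most $CMd^3H^5\iota^3$. By Lemma 5.2, the failure events contribute at most $4H$. ∎

### 5.4 Proof of Theorem 3.4

By Theorem 3.1(ii), we may assume RM$(M,0)$. By Lemma B.1, we may assume $\kappa>0$. In this subsection, $C$ and $c$ are positive constants that may depend on the instance, but not on $T$, $S$ or $B$.

Choose $C_*$ so large that $B\ge B_0$ and $S\ge S_0$. By Theorem 3.2(i), the first $S$ episodes contribute at most $\min\{2HS,\ CB^2\iota L_S^2\}$. Since $\iota L_S\le CS$, it suffices to bound the remaining regret by $C\iota L_S$.

*Step 1: the greedy policies have comparable covariance matrices.* Let $\mathcal P$ be the set of deterministic Markov policies that satisfy (10). It contains an optimal policy $\pi^*$. Put $\Sigma_h^\pi=\mathbb E_\pi[\phi_h\phi_h']$.

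Fix $v$ and $h$, and take two policies in $\mathcal P$ that differ only at a step $k\le h$. They have the same law $\nu$ of $x_k$. They also have the same functions
$$g_a(x)=\mathbb E[(v'\phi_h)^2\mid x_k=x,\ a_k=a].$$
These functions are nonnegative. They are linear in $\phi_k(x,a)$ if $k<h$ and quadratic if $k=h$, so $g_a\in\mathcal G_{k,a}$. For either policy,
$$\{G_k(\cdot,a)>u_0\}\subset\{\pi_k=a\}\subset\{G_k(\cdot,a)\ge-u_0\}.$$
Put $m=\sum_a\nu[g_a;\,G_k(\cdot,a)>u_0]$. By RM$(M,0)$, both values of $v'\Sigma_h^\pi v$ lie between $m$ and $(1+\frac1{2H})m$. Changing one step at a time gives
$$\tfrac12\Sigma_h^{\pi^*}\preceq\Sigma_h^\pi\preceq2\Sigma_h^{\pi^*}\qquad\text{for all }\pi\in\mathcal P.\tag{13}$$
Let $\Pi_h$ be the orthogonal projection onto the common range of these matrices.

*Step 2: the regret is quadratic in the errors.* Fix $t>S$, and work on $\mathcal A\cap\mathcal E_t$, where $\pi^t\in\mathcal P$. Let $\nu$ be the law of $x_h$ under $\pi^t$. Write $D_h^t=\phi_h'z$ and $z_0=z-\Pi_hz$.

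Since $z_0'\Sigma_h^{\pi^t}z_0=0$, the function $z_0'\phi_h(\cdot,a)$ vanishes $\nu$-almost everywhere on $\{G_h(\cdot,a)>1/M\}$. By RM$(M,0)$, it also vanishes $\nu$-almost everywhere on $\{|G_h(\cdot,a)|\le1/M\}$. Hence (5) and (10) give
$$\Delta\le u:=(2\|\Pi_hz\|)\wedge(1/M)\qquad\nu\text{-almost everywhere}.$$
Using (5) and RM$(M,0)$ with $g=1$, and then (13), we get
$$\nu[\Delta]\le u\sum_a\nu(|G_h(\cdot,a)|\le u)\le Mu^2\le C\|D_h^t\|_t^2.$$
Inequality (12) with $\eta=0$ now gives
$$\hat r_t\le C\sum_h\|e_h^t\|_t^2.\tag{14}$$
By (1), (2) and (14), the episodes $S<t\le2S$ contribute at most $C\iota L_S$.

*Step 3: the squared errors are of order $1/t$.* Let $t>2S$, and put $\Gamma=\Lambda_h^t-\Lambda_h^{S+1}$. Apply the Azuma–Hoeffding inequality to each entry. With probability at least $1-1/T$, for all such $t$ and all $h$,
$$\Big\|\Gamma-\sum_{S<i<t}\Sigma_h^{\pi^i}\Big\|\le C\sqrt{t\iota}.$$
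Work on this event and on $\mathcal A\cap\mathcal E_t$. By (13), the features collected after episode $S$ lie almost surely in the range of $\Pi_h$. If $C_*$ is large enough, it follows that $\Gamma=\Pi_h\Gamma\Pi_h\succeq ct\,\Pi_h$.

Write $v=\hat w_h^t-w_h^t$, so that $e_h^t=\phi_h'v$. Define
$$\zeta_t(V)=\sum_{i<t}\phi_h^i\{Y_h^i+V(x_{h+1}^i)-(r_h+P_hV)(x_h^i,a_h^i)\}.$$
The normal equations read
$$\Lambda_h^tv=\zeta_t(V_{h+1}^t)-\iota w_h^t.\tag{15}$$
We have $\|w_h^t\|\le C$ and
$$\|\Lambda_h^{S+1}v\|\le\sqrt{\iota+S}\,\|v\|_{\Lambda_h^t}\le C\sqrt{S\iota}.$$
Since $\Gamma v=\Lambda_h^tv-\Lambda_h^{S+1}v$, we obtain
$$\|e_h^t\|_t\le\|\Pi_hv\|\le\frac Ct\big(\|\zeta_t(V_{h+1}^t)\|+\sqrt{S\iota}\big).\tag{16}$$

For $h<H$, the function $V_{h+1}^t$ belongs to the fixed class
$$\mathcal V=\Big\{\big[\max_a(Q_{h+1}^*+f)(\cdot,a)\big]_H:\ f\text{ is linear in }\phi_{h+1},\ \sup|f|\le1\Big\}.$$
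For $h=H$, take $\mathcal V=\{0\}$. This class has $\varepsilon$-nets of size $(3/\varepsilon)^d$ in the supremum norm, for $\varepsilon\le1$. Each coordinate of $\zeta_t(V)$ is $C\sqrt t$-subgaussian. By the Azuma–Hoeffding inequality, each coordinate of $\zeta_t(V)-\zeta_t(\tilde V)$ is subgaussian with parameter $2\sqrt t\sup|V-\tilde V|$.

Dudley's inequality in tail form [19, Theorem 8.1.6] bounds the $L^2$ norm of the oscillation of such a process by a constant times its entropy integral. Here it gives
$$\mathbb E\sup_{V\in\mathcal V}\|\zeta_t(V)\|^2\le Ct.$$
By (14) and (16), the episodes after $2S$ contribute at most
$$C\sum_{2S<t\le T}\Big(\frac1t+\frac{S\iota}{t^2}\Big)\le C\iota.$$
The failure events have total probability at most $3/T$ and contribute at most $6H$. ∎

## 6. Lower bound for all exploration rules: proof of Theorem 3.5

We build an instance in which action 2 is optimal only in a rare context. A short exploration phase cannot rule out an alternative in which action 2 is never optimal. Under that alternative, the greedy rule soon abandons it.

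*The instance.* Put $z=2\kappa_0$ and $\varepsilon=2\rho\delta$. The context $x$ equals $1$ with probability $z^2$. Otherwise it equals $z$ or $-z$, with equal probabilities. Let
$$\phi(x,1)=(1,0,0)',\qquad \phi(x,2)=(0,1,x)'/\sqrt2,$$
$$r(x,1)=b_1,\qquad r(x,2)=b_2-3\varepsilon(1-x),$$
where $b_1$ and $b_2$ are independent and uniform on $[-\rho,0]$. Action 1 is noiseless, and action 2 has standard normal noise. Conditions (C.I) and (C.II) hold.

For all real $\alpha_0,\alpha_1$,
$$\mathbb E|\alpha_0+\alpha_1x|\ge(1-z^2)\max\{|\alpha_0|,z|\alpha_1|\}\ge z(1-z)(|\alpha_0|+|\alpha_1|).$$
Hence $\kappa\ge z/2=\kappa_0$. The density of $b_2-b_1$ is at least $1/(2\rho)$ on $[\varepsilon,2\varepsilon]$, so this interval has probability at least $\delta$.

Fix $b$ with $b_2-b_1\in[\varepsilon,2\varepsilon]$, and fix a rule. Let $\mathbb P$ be the law of its observations. Let $\tilde{\mathbb P}$ be the law for the same rule when $r(x,2)$ is replaced by the constant $b_2-3\varepsilon$, which is at most $b_1-\varepsilon$. Put $n=\lceil\iota/(100\varepsilon^2)\rceil$. Let $A$ be the event that action 2 is selected fewer than $n$ times after episode $S$.

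*The event $A$ is likely under the alternative.* The regressions for the two actions are separate. After $m$ selections of action 1, its estimated reward is $b_1m/(m+\iota)\ge b_1$. So, under $\tilde{\mathbb P}$, the greedy rule selects action 2 only if it overestimates its reward by at least $\varepsilon$.

Under $\tilde{\mathbb P}$, the parameter of action 2 has norm at most $3\rho$. Apply the self-normalized bound (17) of Appendix A. With probability at least $3/4$, as long as action 2 has been selected at most $S+n$ times, its estimation error in the design norm is at most
$$\gamma=3\rho\sqrt\iota+\{2\log4+2\log(1+S+n)\}^{1/2}.$$
Our assumptions give $S+n\le C\iota T^{2c}$. Thus $\gamma^2\le\iota/400$ if $c$ is small enough.

At a context where action 2 has already been selected $m$ times, the prediction error is at most $\gamma/\sqrt m$. Hence at most $\gamma^2/\varepsilon^2+1$ of the first $n$ greedy selections of action 2 can occur at each of the three contexts. Since $3(\gamma^2/\varepsilon^2+1)<n$, we conclude that $\tilde{\mathbb P}(A)\ge3/4$.

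*Change of measure.* Stop at the $n$th selection of action 2 after episode $S$, or at episode $T$ if that comes first. The stopped history determines $A$. One observation of action 2 at context $x$ contributes $9\varepsilon^2x^2/2$ to the Kullback–Leibler divergence, and $\mathbb Ex^2\le2z^2$. For the stopped histories and small $c$,
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\tfrac92\varepsilon^2(2z^2S+n)\le\iota/8.$$
By the data processing inequality, this divergence is at least $\tilde{\mathbb P}(A)\log(1/\mathbb P(A))-\log2$. Therefore $\mathbb P(A)\ge T^{-1/6}/3$.

For small $c$, we have $S\le T/2$ and $n\le z^2T/8$. By the Chernoff bound, the context $x=1$ appears at least $z^2T/4$ times after episode $S$, except with probability $e^{-z^2T/16}$. Under $\mathbb P$, selecting action 1 in this context costs at least $\varepsilon$. Hence
$$R_T\ge\frac{\varepsilon z^2T}8\Big(\frac{T^{-1/6}}3-e^{-z^2T/16}\Big)\ge T^{2/3}.$$
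The last step uses $\varepsilon z^2\ge T^{-2c}$ and $T\ge1/c$, with $c$ small. ∎

## 7. Conclusion

In a linear MDP with finitely many actions, logarithmic regret does not require an assumed gap, margin or diversity condition. A relative margin condition holds for almost every choice of the reward intercepts. Under it, exploration can end after $O(\log T)$ episodes, and in general it cannot end sooner.

We have not optimized the exponents of $d$, $H$ and $K$, and the constant in Theorem 3.4 is not uniform over instances. The proofs use the low rank of the transitions and a separate offset at each step. It remains open whether polynomial bounds hold under linear Bellman completeness alone, or for stationary problems with one offset per action.

## Appendix A. Proof of Lemma 2.1

We use the self-normalized bound of [1, Theorem 1]. Suppose that the vectors $\phi_i$ are predictable, the noises $\xi_i$ are conditionally centered and $\sigma$-subgaussian, and $\Lambda_n=\lambda\mathbb I+\sum_{i\le n}\phi_i\phi_i'$. Then, with probability at least $1-\alpha$, for all $n$,
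$$\Big\|\sum_{i\le n}\phi_i\xi_i\Big\|_{\Lambda_n^{-1}}^2\le\sigma^2\{2\log(1/\alpha)+\log\det(\Lambda_n/\lambda)\}.\tag{17}$$

Let $\mathcal U_{H+1}=\{0\}$. For $h\le H$, let $\mathcal U_h$ consist of the functions
$$x\mapsto\big[\max_a\{\phi_h(x,a)'w+\|U\phi_h(x,a)\|\}\big]_H,\qquad \|w\|\le2\beta,\quad\|U\|_{\mathrm{op}}\le2\beta.$$
This class has a $1/T$-net in the supremum norm whose size has logarithm at most $Cd^2\log(\beta T)$.

Apply (17) to the reward noise $\epsilon_h^i$. Apply it also to $V(x_{h+1}^i)-P_hV(x_h^i,a_h^i)$ for each $V$ in the net of $\mathcal U_{h+1}$. Passing from the net to the whole class costs at most $2/\sqrt T$, because $\|\sum_i\phi_iy_i\|_{\Lambda^{-1}}\le\|y\|$ for every vector $y$. So, with probability at least $1-1/T$, for all $t$, $h$ and $V\in\mathcal U_{h+1}$,
$$\Big\|\sum_{i<t}\phi_h^i\epsilon_h^i\Big\|_{(\Lambda_h^t)^{-1}}+\Big\|\sum_{i<t}\phi_h^i\{V(x_{h+1}^i)-P_hV(x_h^i,a_h^i)\}\Big\|_{(\Lambda_h^t)^{-1}}\le CdH\sqrt{\log(\beta T)}\le\frac\beta2,$$
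provided $C_0$ is large.

On this event, fix $t$ and argue by backward induction on $h$. Suppose that $V_{h+1}^t/B_t\in\mathcal U_{h+1}$. By (C.I), $\|w_h^t\|\le4B_tH\sqrt d$. The identity (15) holds for every $t$, and it gives
$$\|\hat w_h^t-w_h^t\|_{\Lambda_h^t}\le B_t\beta/2+\sqrt\iota\,\|w_h^t\|\le B_t\beta.$$
It follows that $\|\hat w_h^t\|\le2B_t\beta$. Hence $V_h^t/B_t\in\mathcal U_h$, with $U=2\beta(\Lambda_h^t)^{-1/2}I(t\le S)$. This completes the induction. ∎

## Appendix B. Removing unreachable states

**Lemma B.1.** *One can remove a set of states that has probability zero under every policy, so that the remaining states form a linear MDP with $\kappa>0$.*

*Proof.* Let $N_h$ be the subspace of vectors $v$ such that $v'\phi_h(x_h,a_h)=0$ almost surely under every policy. Let $Z_h$ be the set of states $x$ at which some $\phi_h(x,a)$ is not orthogonal to $N_h$. Consider a basis of $N_h$, and policies that choose uniformly at random at step $h$. This shows that $Z_h$ has probability zero under every policy.

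Consequently, $\phi_h(x_h,a_h)'\mu_h(Z_{h+1})=0$ almost surely under every policy, which means that $\mu_h(Z_{h+1})\in N_h$. Hence $P_h(Z_{h+1}\mid x,a)=0$ for every $x\notin Z_h$ and every $a$. Removing the sets $Z_h$ therefore preserves (C.I), the optimal values at the remaining states, and the law of the algorithm's trajectory.

After the removal, the two suprema in (3) are seminorms in $v$ with the same kernel $N_h$. In finite dimension they are equivalent, so $\kappa>0$. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[4] Y. Duan and M. J. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *NeurIPS*, 2024.

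[5] A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

[6] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 1996.

[7] J. He, D. Zhou and Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. *ICML*, 2021.

[8] Y. Hu, N. Kallus and M. Uehara. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.

[9] C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[10] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

[11] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

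[13] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[14] M. Papini, A. Tirinzoni, A. Pacchiano, M. Restelli, A. Lazaric and M. Pirotta. Reinforcement learning in linear MDPs: constant regret and representation selection. *NeurIPS*, 2021.

[15] V. Sivakumar, Z. S. Wu and A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. *ICML*, 2020.

[16] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

[17] Y. Song and M. Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.

[18] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

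[20] E. B. Vinberg. The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society*, 1963.

[21] R. Wang, S. S. Du, L. F. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

[22] A. Zanette, A. Lazaric, M. J. Kochenderfer and E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. *NeurIPS*, 2020.

[23] W. Zhang, Z. Fan, J. He and Q. Gu. Achieving constant regret in linear Markov decision processes. *NeurIPS*, 2024.
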